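# Strong Asymptotic Optimality in Compact Environments Is Possible Exactly for Farsighted Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is strongly asymptotically optimal if the gap between its value and the optimal value vanishes almost surely. An agent with a bounded horizon can achieve this in any countable class of environments, and a growing horizon has been suspected to be an obstacle. We show that for natural continuous classes the opposite is true. Call an environment *compact* if its possible continuations form a totally bounded set in total variation. This covers all finite POMDPs, all finite-rank predictive state models, and noisy recurrent networks, with arbitrary real parameters. We prove that some policy is strongly asymptotically optimal in all compact environments if and only if the current timestep's share of the remaining discount tends to zero. Our agent needs no prior, resets, or ergodicity, and it is computable for discounts such as $1/(t(t+1))$. With a bounded horizon, even two unknown parameters can be too many. We construct a two-parameter family of rank at most 12, and a prior on it, under which every policy fails with probability 1.

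## 1 Introduction

> *"It is probable that many things should happen contrary to probability."* – Agathon, quoted in Aristotle's *Poetics*

An agent that lives forever keeps meeting situations that were too unlikely to have come up before. Strong asymptotic optimality asks a great deal of such an agent: from some time on, it must be nearly optimal in *every* situation it meets. We ask when this is possible if the environment is described by real numbers that the agent can never learn exactly.

Cohen, Catt and Hutter [2019] gave the first strongly asymptotically optimal agent for all computable environments. Their agent, Inq, has a bounded horizon and a countable model class. Countability permits a prior of finite entropy, so Inq eventually runs out of things to be surprised by. The authors proposed two directions for further work: continuous model classes, and more farsighted discounting. They suspected that an unbounded horizon might make the guarantee impossible.

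We find that the two directions are linked. Let $\gamma_t$ be the discount and $\Gamma_t=\sum_{k\ge t}\gamma_k$. An environment is *compact* if, to any given accuracy, its past can leave it in only finitely many conditions. The agent is not told what these conditions are, or how many there are. Our results are as follows.

1. One policy is strongly asymptotically optimal in all compact environments **if and only if** $\gamma_t/\Gamma_t\to0$ (Theorem 5).
2. With a bounded horizon, Inq's guarantee does not extend to continuous classes. It fails for every policy in a polynomial two-parameter family with finite alphabets, even if the parameter is drawn from a known prior (Theorem 12).
3. If $\gamma_t/\Gamma_t$ has a limit, the finite-rank environments admit a strongly asymptotically optimal policy exactly when the horizon is **unbounded** (Corollary 15).

The suspicion of Cohen et al. concerned computable environments. That class neither contains ours nor is contained in it, and we make no claim about it.

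The intuition is that surprises in a continuous class need never stop, so the agent must be able to afford them. A long horizon does not obviously make them affordable, because one wrong action can have lasting effects. Most of our work goes into showing that, given occasional random play, every compact environment settles into a regime in which mistakes can be repaired in bounded time.

In countable classes, deterministic policies cannot in general be strongly asymptotically optimal [Lattimore and Hutter, 2011], while Thompson sampling is optimal in mean [Leike et al., 2016]. Kim and Lee [2026] recently gave a model-free agent that is almost surely $\varepsilon$-optimal in the limit, under a grain-of-truth assumption. Sunehag and Hutter [2012] and Lattimore et al. [2013] treat a known compact *class* of environments. Our condition concerns a single environment, and the class of all compact environments is not even separable.

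Hutter [2002] showed that a growing horizon helps in ergodic MDPs. For average reward, there are learners for countable classes of environments that forgive mistakes [Ryabko and Hutter, 2008] and for connected finite POMDPs [Even-Dar et al., 2005]. From the last paper we take the use of random play as an approximate reset. We take the idea of following hypotheses that make promises from Oesterheld et al. [2023]. Chatterjee et al. [2022] show that finite memory suffices for near-optimal average reward in a *known* finite POMDP.

Our negative results descend from the impossibility of almost surely consistent forecasting for all stationary ergodic processes [Bailey, 1976; Ryabko, 1988]. That class is infinite-dimensional. To our knowledge, no such obstruction was known at finite rank.

Section 2 fixes notation, and Section 3 defines the agent. Section 4 proves its optimality, and Section 5 proves the negative results. Appendix A is a table of notation, and Appendix B proves the lemmas.

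## 2 Notation

We use the setting of Cohen et al. [2019]. The action set $\mathcal A$ is finite and contains two actions named $1$ and $2$. The observation set $\mathcal O$ is finite, $\mathcal R=[0,1]\cap\mathbb Q$, and $\mathcal H=\mathcal A\times\mathcal O\times\mathcal R$. Timestep $t$ produces $h_t=a_to_tr_t$, and $h_{<t}$ is the history before it. The empty history is $\epsilon$.

For $w\in\mathcal H^*$, let $\pi(w)$ be the product of the probabilities that the policy $\pi$ gives to the actions in $w$. Let $\nu(w)$ be the corresponding product for the observations and rewards under the environment $\nu$. Then $\mathrm P^\pi_\nu(w)=\pi(w)\nu(w)$. The uniformly random policy is written $\mathrm u$.

The discount satisfies $\gamma_t\ge0$ and $0<\Gamma_t<\infty$. It need not be monotone. Values are

$$V^\pi_\nu(h_{<t})=\frac1{\Gamma_t}\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma_kr_k\Bigm|h_{<t}\Big],\qquad V^*_\nu=\sup_\pi V^\pi_\nu .$$

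A policy $\pi$ is *strongly asymptotically optimal* in $\mu$ if $V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t})\to0$ with $\mathrm P^\pi_\mu$-probability 1.

Consider the functions $f:\mathcal H^*\to\mathbb R$ that satisfy $f(w)=\sum_{o,r}f(waor)$ for all $w,a$, and for which

$$\|f\|:=\sup_{\pi,n}\sum_{w\in\mathcal H^n}\pi(w)|f(w)|$$

is finite. They form a Banach space. The environments are the closed convex subset with $f\ge0$ and $f(\epsilon)=1$. The distance $\|\nu-\nu'\|$ is twice the largest total variation distance between $\mathrm P^\pi_\nu$ and $\mathrm P^\pi_{\nu'}$. In particular, replacing $\nu$ by $\nu'$ changes the expectation of a $[0,1]$-valued quantity by at most $\|\nu-\nu'\|$.

If $\nu(w)>0$, the *continuation* of $\nu$ after $w$ is the environment $\nu^w(v):=\nu(wv)/\nu(w)$.

**Definition 1.** An environment is *compact* if its set of continuations is totally bounded. Its *rank* is the dimension of their linear span.

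By Mazur's theorem, the closed convex hull of a totally bounded subset of a Banach space is compact. Two families of examples follow.

- *Finite rank.* Bounded sets in finite dimension are totally bounded. The finite-rank environments are the linear predictive state models [Singh et al., 2004]. They include all finite POMDPs, whose continuations are mixtures of the environments started from the individual states.
- *Compact hidden state.* Suppose a hidden state $x$ ranges over a compact metric space. Suppose also that, for each action, the joint law of the observation, reward and next state is continuous in $x$ in total variation. Then the environment started from $x$ is norm-continuous in $x$, and every continuation is a mixture of these environments. An example is a network $x_{t+1}=\tanh(Ax_t+b_{a_t}+\text{noise})$, with nondegenerate Gaussian noise and a softmax output.

Compact environments may have traps, periodicity, and parameters that cannot be identified.

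**Definition 2.** The discount is *farsighted* if $\gamma_t/\Gamma_t\to0$. It has a *bounded horizon* if for every $\varepsilon>0$ there is an $M$ with $\Gamma_{t+M}\le\varepsilon\Gamma_t$ for all $t$.

For a time interval $I$, write $g_I=\sum_{k\in I}\gamma_k$ for its *mass*, and let $R_I=\sum_{k\in I}\gamma_kr_k$. For a finite vector $c$ of nonnegative weights, write $|c|=\sum_kc_k$ and

$$W_\nu(c):=\max_\pi\mathbb E^\pi_\nu\sum_kc_kr_k .$$

## 3 The Forgiving Optimist

Throughout this section the discount is farsighted. Our agent considers finite guesses about the environment. It follows the guess that promises the most reward, and it stops listening to any guess that breaks a promise. At regular intervals it forgives them all.

We first divide up time. Choose positive integers $n_t\to\infty$ such that $\gamma_k\le\Gamma_t/n_t^6$ for all $k\ge t$. Farsightedness makes this possible. Time is split into consecutive *epochs*. An epoch that begins at time $s$ has *size* $n=n_s$ and consists of $n^2$ consecutive *rounds*. A round ends as soon as its mass reaches $\Gamma_s/(4n^3)$. For $n\ge2$, each round $I$ of the epoch satisfies

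$$\frac{\Gamma_s}{4n^3}\le g_I\le\frac{\Gamma_s}{2n^3},\qquad \gamma_k\le\frac{4g_I}{n^3}\quad\text{for }k\in I. \tag{1}$$

The epoch therefore uses mass at most $\Gamma_s/(2n)$, so all its rounds do end. Each round lasts at least $n^3/4$ timesteps.

**Definition 3.** A *sketch* is a triple $\sigma=(T,m,\hat\nu)$. Here $T$ and $m$ are positive integers, and $\hat\nu$ specifies an environment for $mT$ timesteps, with finitely many possible histories and rational probabilities. A *block* of $\sigma$ is an interval of $(m+1)T$ timesteps that begins at a multiple of $T$. Its last $mT$ timesteps are its *planned part*. If $c$ is the vector of discounts on the planned part, the block's *worth* is $W_{\hat\nu}(c)$.

A sketch expresses the guess that, after $T$ random actions, the environment looks like $\hat\nu$ for a while. There are countably many sketches, and we fix an effective enumeration of them.

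**Definition 4.** Given a sketch $\sigma$ and a round $I$, choose disjoint blocks inside $I$ with the largest total worth. The *promise* of $\sigma$ is

$$\operatorname{prom}_\sigma(I):=(\text{total worth of these blocks})-3g_I/m .$$

To *follow* $\sigma$ in $I$ is to run, on the planned part of each chosen block, a deterministic policy that attains $W_{\hat\nu}(c)$. That policy sees only the history since the planned part began. At all other times in $I$, actions are uniformly random.

Promises do not depend on the history, and $\operatorname{prom}_\sigma(I)\le g_I$. All ties are broken by a fixed rule.

**Algorithm 1: the policy $\pi^\dagger$.** In each epoch, of size $n$:

1. Put the first $n$ sketches on a fresh list.
2. In the first round, act uniformly at random.
3. In each later round $I$, follow the listed sketch $\sigma$ with the largest promise. If $R_I<\operatorname{prom}_\sigma(I)$, strike $\sigma$ from the list.
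4. If the list becomes empty, act uniformly at random until the epoch ends.

The list is a function of the history, so $\pi^\dagger$ is a policy in the usual sense. It is computable whenever $\gamma_t$, $\Gamma_t$ and $n_t$ are computable rational sequences. One example is $\gamma_t=1/(t(t+1))$ with $n_t=\lfloor t^{1/6}\rfloor$.

The agent forgives because rounds may lengthen very slowly, and then even an accurate sketch can be unlucky infinitely often. With a fresh list, our bounds for future epochs hold no matter what has already happened.

## 4 Strong Asymptotic Optimality

**Theorem 5 (Characterization).** *There is a policy that is strongly asymptotically optimal in every compact environment if and only if the discount is farsighted. In that case $\pi^\dagger$ is such a policy.*

We prove sufficiency here and necessity in Section 5. Fix a compact environment $\mu$, and let $K$ be the closed convex hull of its continuations. The set $K$ is compact.

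The first lemma says that nearby environments remain close, on average, as the interaction proceeds.

**Lemma 6 (Stability).** *Let $\nu,\nu'$ be environments, $\pi$ a policy, and $S$ a prefix-free set of histories $w$ with $\nu(w)>0$. Then*

$$\sum_{w\in S}\mathrm P^\pi_\nu(w)\,\|\nu^w-\nu'^{\,w}\|\le2\|\nu-\nu'\|,$$

*where $\nu'^{\,w}$ may be any environment if $\nu'(w)=0$. The map $\nu\mapsto\nu^w$ is continuous where $\nu(w)>0$, and $K$ is closed under taking continuations.*

Next we study random play. Define

$$(U\nu)(v):=\frac1{|\mathcal A|}\sum_{x\in\mathcal H}\nu(xv).$$

Then $U^n\nu=\mathbb E^{\mathrm u}_\nu[\nu^{h_{1:n}}]$. This is the environment faced by an agent that takes $n$ random actions and ignores what happened during them. Although $K$ may be infinite-dimensional, only finitely much of it survives this treatment.

**Lemma 7 (Phases).** *There are a finite set $\Phi\subseteq K$ and an integer $p\ge1$ with the following properties.*

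1. *$U$ permutes $\Phi$, and $U^p\phi=\phi$ for all $\phi\in\Phi$.*
2. *$U^{pn}$ converges uniformly on $K$ to a continuous affine map $\Lambda:K\to\operatorname{conv}\Phi$.*
3. *If $\nu\in K$, $\Lambda\nu=\phi\in\Phi$ and $\nu(w)>0$, then $\Lambda(\nu^w)=U^{|w|}\phi$.*

We call the elements of $\Phi$ *phases*. Let $\mathcal S$ be the closure of the set of all continuations of phases, and call its members *settled*. By continuity, $\mathcal S$ is closed under taking continuations, and it is partitioned into the compact sets $\mathcal S_\phi:=\{b\in\mathcal S:\Lambda b=\phi\}$. Part 3 says that a settled environment moves through these sets on a fixed cycle, whatever the agent does. Write $\operatorname{dist}(\nu)$ for the distance from $\nu$ to $\mathcal S$.

**Lemma 8 (Settling).** *Suppose $\pi$ acts uniformly at random on a fixed sequence of disjoint intervals whose lengths tend to infinity. Then $\operatorname{dist}(\mu^{h_{<t}})\to0$ with $\mathrm P^\pi_\mu$-probability 1.*

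The last lemma says that, once the environment has settled, little is lost by scrambling it and forgetting the past. The bound holds for all patterns of weights at once.

**Lemma 9 (Recovery).** *For every $\eta>0$ there is a positive multiple $T$ of $p$ such that, for all $\phi\in\Phi$, all $b\in\mathcal S_\phi$ and all $c$,*

$$\|U^Tb-\phi\|\le\eta\qquad\text{and}\qquad W_b(c)\le W_\phi(c)+\eta|c|+\sum_{k\le T}c_k .$$

**Proof of Theorem 5, sufficiency.** Fix a positive integer $m$. Take $T$ from Lemma 9 with $\eta=1/m$, and put $B=(m+1)T$.

For each phase $\phi$, choose a sketch $\sigma_\phi=(T,m,\hat\nu)$ such that $\hat\nu$ is within $1/m$ of $\phi$ in the norm restricted to $mT$ timesteps. To obtain one, approximate each one-step law of $\phi$ within $1/(m^2T)$ in $\ell_1$ by a finitely supported rational law. Choose $n_0\ge2$ so that these finitely many sketches are among the first $n_0$.

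Fix a history $h_{<t}$ with $\mu(h_{<t})>0$, and let $b\in\mathcal S$ be nearest to $\mu^{h_{<t}}$. We first suppose that the interaction continues from time $t$ in $b$, and we write $\mathbb E^\pi$ for the resulting expectation. By Lemma 7, there is one phase $\phi$ such that, under every policy, the continuation lies in $\mathcal S_\phi$ at the start of every timestep $k\ge t$ divisible by $T$. Let $\sigma=\sigma_\phi=(T,m,\hat\nu)$. Consider an epoch $J$ of size $n\ge n_0$ that begins after $t$, and a round $I$ of it.

*No policy does much better than the promise.* There are $m+1$ ways to tile the time axis with blocks. Each timestep is among the first $2T$ steps of its block in exactly two tilings. So there is a tiling in which such timesteps carry at most $2g_I/m$ of the mass of $I$. By (1), the timesteps of $I$ whose blocks are not contained in $I$ carry mass at most $8Bg_I/n^3$.

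Now take a block of this tiling inside $I$, with planned weights $c$. Under any policy, the expected reward on its planned part is at most

$$\sup_{b'\in\mathcal S_\phi}W_{b'}(c)\overset{(a)}\le W_\phi(c)+\frac{|c|}m+\sum_{k\le T}c_k\overset{(b)}\le W_{\hat\nu}(c)+\frac{2|c|}m+\sum_{k\le T}c_k .$$

Here (a) is Lemma 9, and (b) is the accuracy of $\hat\nu$. The worths of these blocks sum to at most $\operatorname{prom}_\sigma(I)+3g_I/m$. Adding all contributions, every policy $\pi$ satisfies

$$\mathbb E^\pi R_I\le\operatorname{prom}_\sigma(I)+\Big(\frac7m+\frac{8B}{n^3}\Big)g_I. \tag{2}$$

*The promise is usually kept.* Condition on the history before $I$, and suppose that $\pi^\dagger$ follows $\sigma$ in $I$. Each chosen block starts from some continuation $b'\in\mathcal S_\phi$. The policy on its planned part therefore faces $U^Tb'$, which is within $2/m$ of $\hat\nu$ for $mT$ timesteps. Given the history before the block, the reward on the planned part has mean at least $W_{\hat\nu}(c)-2|c|/m$, and it lies in $[0,|c|]$.

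The deviations from these conditional means are martingale differences. By (1), their total variance is at most

$$\sum_{\text{blocks}}|c|^2\le\frac{4Bg_I^2}{n^3}.$$

The promise can be broken only if the deviations sum to less than $-g_I/m$. By Chebyshev's inequality, this has probability at most $4Bm^2/n^3$. There are $n^2$ rounds, so $\sigma$ stays on the list throughout $J$ with probability at least $1-4Bm^2/n$.

*The agent collects the promise.* Suppose $\sigma$ stays on the list. Set aside the first round and the rounds in which another sketch is struck off. These are at most $n$ rounds, and by (1) their total mass is at most $2g_J/n$. In every other round, $R_I$ is at least the largest listed promise, and hence at least $\operatorname{prom}_\sigma(I)$. Since always $R_I\ge0\ge\operatorname{prom}_\sigma(I)-g_I$, we obtain

$$\mathbb E^{\pi^\dagger}R_J\ge\sum_{I\subseteq J}\operatorname{prom}_\sigma(I)-\frac{2+4Bm^2}{n}\,g_J .$$

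Let $C=8B+2+4Bm^2$. Combining this with (2), for every $\pi$,

$$\mathbb E^\pi R_J-\mathbb E^{\pi^\dagger}R_J\le\Big(\frac7m+\frac Cn\Big)g_J. \tag{3}$$

*Summing over epochs.* Let $N_t$ be the smallest size among the epoch containing $t$ and all later epochs. Then $N_t\to\infty$, so we may assume $N_t\ge n_0$. If the current epoch began at $s$, its mass is at most $\Gamma_s/(2N_t)$. This is at most $\Gamma_t/N_t$, because $\Gamma_t\ge\Gamma_s/2$.

Sum (3) over the later epochs and divide by $\Gamma_t$. Replacing $b$ by $\mu^{h_{<t}}$ changes the value of each policy by at most $\operatorname{dist}(\mu^{h_{<t}})$. Therefore

$$V^*_\mu(h_{<t})-V^{\pi^\dagger}_\mu(h_{<t})\le2\operatorname{dist}(\mu^{h_{<t}})+\frac7m+\frac{C+1}{N_t}.$$

The first rounds of the epochs satisfy the hypothesis of Lemma 8. So with probability 1, the left side has limit superior at most $7/m$. This holds for every $m$. ∎

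The same agent also does well without discounting.

**Corollary 10.** *Build $\pi^\dagger$ from $\gamma_t=1/(t(t+1))$. In every compact $\mu$, with probability 1,*

$$\lim_{t\to\infty}\ \limsup_{L\to\infty}\ \frac1L\left(\sup_\pi\mathbb E^\pi_\mu\Big[\sum_{k=t}^{t+L-1}r_k\Bigm|h_{<t}\Big]-\mathbb E^{\pi^\dagger}_\mu\Big[\sum_{k=t}^{t+L-1}r_k\Bigm|h_{<t}\Big]\right)=0 .$$

**Proof.** Here $\Gamma_s=1/s$. An epoch of size $n$ that begins at $s$ therefore has length $O(s/n)$, and $\gamma_k/\gamma_s=1-O(1/n)$ on it. Divide (3) by $\gamma_s$ and sum over epochs. The incomplete epochs and those of size below $n_0$ cover $o(L)$ timesteps. The inner limit superior is thus at most $2\operatorname{dist}(\mu^{h_{<t}})+7/m$ for every $m$, and Lemma 8 applies. ∎

These guarantees compare the agent with the best policy from its current position. Random play can lead it into a trap, as is typical of asymptotically optimal agents [Cohen et al., 2021]. We also make no claim that $\pi^\dagger$ is efficient.

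## 5 Agents That Are Not Farsighted

In the environments of this section, an action affects only the current reward. The value gap at time $t$ is then at least $\gamma_t/\Gamma_t$ times the expected reward given up at that timestep.

The following proposition completes the proof of Theorem 5.

**Proposition 11.** *If the discount is not farsighted, then every policy fails to be strongly asymptotically optimal in some compact environment.*

**Proof.** Choose $\kappa>0$ and times $2\le t_1<t_2<\cdots$ with $\gamma_{t_j}\ge\kappa\Gamma_{t_j}$. Split the positive integers into groups, where group $j$ has $t_j$ elements. Give each element of group $j$ probability $1/(j(j+1)t_j)$. Let the *contexts* $i_1,i_2,\dots$ be independent draws from this law.

Given labels $y(i)\in\{1,2\}$, and with $y(i_0):=1$, let observations be constant and let

$$r_t=\tfrac12\,[\![a_t=y(i_{t-1})]\!]+\frac1{i_t+2}.$$

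The reward reveals $i_t$. This environment has at most two distinct continuations, so it is compact.

Fix $\pi$, and draw the labels by independent fair coin tosses. Condition on the first $t_j-2$ timesteps and on the labels of their contexts. Groups $j,j+1,\dots$ have total probability $1/j$, and each of their elements has probability at most $1/(j(j+1)t_j)$. So $i_{t_j-1}$ is a new context with probability at least

$$\frac1j-\frac1{j(j+1)}=\frac1{j+1}.$$

If it is new, its label is a fair coin independent of $h_{<t_j}$. Thus, with conditional probability at least $1/(2j+2)$, the policy gives the correct action probability at most $1/2$ at time $t_j$. The value gap is then at least $\kappa/4$. By the conditional Borel–Cantelli lemma, this happens infinitely often with probability 1. By Fubini's theorem, the same holds for some fixed labels. ∎

That argument uses infinitely many rewards and infinitely many parameters. With a bounded horizon, neither is needed.

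**Theorem 12 (Two parameters suffice).** *Let $|\mathcal O|\ge8$. There are a compact set $\mathcal D\subset\mathbb R^2$, environments $(\mu_\theta)_{\theta\in\mathcal D}$, and a prior on $\mathcal D$ with the following properties.*

1. *Each $\mu_\theta$ has rank at most 12 and rewards in $\{0,1\}$. For each $w$, the probability $\mu_\theta(w)$ is a polynomial in $\theta$.*
2. *For every discount with a bounded horizon and every policy $\pi$,*

$$\limsup_{t\to\infty}\ \big(V^*_{\mu_\theta}(h_{<t})-V^\pi_{\mu_\theta}(h_{<t})\big)>0$$

*with probability 1, when $\theta$ is drawn from the prior and the history from $\mathrm P^\pi_{\mu_\theta}$.*

The idea is a mismatch between two timescales. A change of size $\delta$ in a parameter ordinarily takes about $\delta^{-2}$ observations to detect. If the change also makes an impossible event possible, that event can occur after about $\delta^{-1}$ observations. The agent must then respond before it knows in which direction the parameter changed. We arrange for this to happen at infinitely many scales.

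A *digit* is an element of $\{0,2\}^2$. Let $\mathcal D$ be the set of points $\sum_{i\ge1}d_i3^{-i}$, where the $d_i$ are digits. The sequence $(d_i)$ is unique, and we call it the point's *address*. For a digit string $v=d_1\cdots d_n$ and for $y\in\{1,2\}$, define

$$x_v=\sum_{i\le n}d_i3^{-i},\qquad z_v=x_v+3^{-n-1}(2,2),$$

$$f^y_v(\theta)=|\theta-z_v|^2+\frac{3^{-n}}{20}\,u_y\cdot(\theta-z_v),\qquad u_1=(3,1),\quad u_2=(1,3).$$

The eight observations are the four digits and the symbols $\#$, $?$, $1$, $2$. The environment $\mu_\theta$ emits independent *cycles*, one symbol per timestep, regardless of the actions. For each digit string $v$ of length $n\ge0$, a cycle equals

$$v\,?\,y\ \text{ with probability }\ \frac{f^y_v(\theta)}{10\cdot8^{n}},\qquad\quad v\,\#\ \text{ with probability }\ \frac{5-f^1_v(\theta)-f^2_v(\theta)}{10\cdot8^{n}}.$$

In a cycle $v\,?\,y$, we call $v\,?$ the *question* and $y$ the *answer*. The reward is 1 if the observation is an answer that equals the current action. Otherwise it is 0.

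**Lemma 13.** *On $\mathcal D$ we have $0\le f^y_v\le2.2$, and $f^y_v$ vanishes only at $z_v$. Each $\mu_\theta$ is an environment of rank at most 12.*

**Lemma 14 (Twins).** *For every digit string $v$ and every $\varepsilon>0$, there are proper extensions $v_1,v_2$ of $v$ with the following property. Let $\theta_1,\theta_2\in\mathcal D$ have addresses beginning with $v_1,v_2$ respectively. Then:*

1. *Under $\theta_y$, the question $v\,?$ has positive probability, and its answer is $y$ with conditional probability greater than $2/3$.*
2. *The laws under $\theta_1$ and $\theta_2$ of the observations up to the end of the first question $v\,?$ are within $\varepsilon$ in total variation.*

**Proof of Theorem 12.** Part 1 follows from the construction and Lemma 13.

To define the prior, toss fair coins $y=(y_1,y_2,\dots)\in\{1,2\}^{\mathbb N}$. Let $v^{(1)}$ be the empty string. Apply Lemma 14 to $v^{(j)}$ with $\varepsilon=1/j$, and let $v^{(j+1)}$ be the extension indexed by $y_j$. These strings converge to the address of a point $\theta(y)$.

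Fix $\pi$, and choose $M$ with $\Gamma_{t+M}\le\Gamma_t/2$ for all $t$. Call a time $k$ *heavy* if $\gamma_k\ge\Gamma_k/(2M)$. Any $M$ consecutive timesteps contain a heavy one. A *blunder* is a heavy time at which an answer is due, some answer has conditional probability above $2/3$, and $\pi$ gives the matching action probability at most $1/2$. At a blunder the value gap is at least $1/(12M)$. It suffices to show that blunders occur infinitely often with probability 1.

Fix a finite history $h$ that ends at the end of a cycle. Let $\beta(y)$ be the probability of a later blunder when the interaction continues from $h$ with fresh cycles from $\mu_{\theta(y)}$. Fix $j$, and let $\tau$ be the time of the answer to the first question $v^{(j)}\,?$ after $h$. This time is almost surely finite.

The one-symbol cycle $\#$ has probability greater than $1/20$. Prepending $\ell$ such cycles shows that

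$$\mathrm P(\tau=k+\ell)\ge20^{-\ell}\,\mathrm P(\tau=k).$$

For each $k$, choose $0\le\ell<M$ so that $k+\ell$ is heavy, and sum over $k$. Each heavy time is used at most $M$ times, so

$$\mathrm P(\tau\text{ is heavy})\ge\kappa:=20^{-M}/M .$$

Let $y'$ be $y$ with its $j$th coin flipped. Actions and rewards are generated from the observations in a way that does not depend on $\theta$. By Lemma 14, the laws of $h_{<\tau}$ under $\theta(y)$ and $\theta(y')$ are therefore within $1/j$. At time $\tau$, at least one of the actions $1,2$ has probability at most $1/2$. If $\tau$ is heavy, this is a blunder for the corresponding one of the two parameters. Hence

$$\beta(y)+\beta(y')\ge\kappa-1/j. \tag{4}$$

Let $\mathcal F_i$ be generated by the first $i$ coins and the history of the first $i$ cycles. Take an atom $G$ of $\mathcal F_i$, with history $h$. The probability that $G$ occurs and is followed by a blunder is

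$$\mathbb E_y\Big[[\![y\text{ agrees with }G]\!]\ \mathrm P^\pi_{\mu_{\theta(y)}}(h)\,\beta(y)\Big].$$

For $j>i$, flipping the $j$th coin preserves the law of $y$ and the indicator. It changes $\mathrm P^\pi_{\mu_{\theta(y)}}(h)$ by an amount that tends to 0 uniformly as $j\to\infty$. Averaging over the flip and using (4), the displayed probability is at least $(\kappa/2)\mathrm P(G)$.

So for all $i\ge n$, the event that there is no blunder after cycle $n$ has conditional probability at most $1-\kappa/2$ given $\mathcal F_i$. By Lévy's zero-one law, this event has probability 0. This holds for every $n$. ∎

**Corollary 15.** *Let $|\mathcal O|\ge8$, and suppose $\gamma_t/\Gamma_t$ converges. Some policy is strongly asymptotically optimal in all finite-rank environments with rewards in $\{0,1\}$ if and only if the horizon is unbounded.*

**Proof.** We have $\Gamma_{t+1}/\Gamma_t=1-\gamma_t/\Gamma_t$. If the limit is positive, the horizon is bounded and Theorem 12 applies. If the limit is zero, the horizon is unbounded and Theorem 5 applies. ∎

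## 6 Conclusion

We have determined exactly which discount functions allow strong asymptotic optimality in all compact environments. A farsighted agent achieves it without a parametric model, because these environments eventually allow mistakes to be repaired. An agent with a bounded horizon can fail even when it knows a two-parameter model and the correct prior. No exploration rule can therefore carry Inq's guarantee over to continuous classes in general.

Two questions remain. Can one farsighted agent handle all compact environments and all computable ones together? And with finite alphabets, what is the exact threshold for irregular discounts that are neither farsighted nor of bounded horizon? Proposition 11 covers those discounts only by using infinitely many rewards.

## Appendix A: Definitions and Notation

| Symbol | Meaning |
|---|---|
| $\nu^w$ | continuation of $\nu$ after $w$ |
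| $g_I,\ R_I$ | discount mass and discounted reward of an interval $I$ |
| $W_\nu(c)$ | optimal expected reward in $\nu$ with weights $c$ |
| $K$ | closed convex hull of the continuations of $\mu$ |
| $U$ | effect of one random timestep whose outcome is ignored |
| $\Phi,\ p,\ \Lambda$ | the phases, a common period, and $\lim_nU^{pn}$ |
| $\mathcal S,\ \mathcal S_\phi$ | the settled environments, and those in phase $\phi$ |
| $\operatorname{dist}(\nu)$ | distance from $\nu$ to $\mathcal S$ |

## Appendix B: Proofs of Lemmas

### Proof of Lemma 6

For $f$ in our Banach space, write $f(w\,\cdot)$ for the function $v\mapsto f(wv)$. We claim that for every policy $\pi$ and prefix-free set $S$,

$$\sum_{w\in S}\pi(w)\,\|f(w\,\cdot)\|\le\|f\|. \tag{5}$$

It suffices to treat finite $S$. Follow $\pi$ until some $w\in S$ occurs, and then switch to a policy that nearly attains $\|f(w\,\cdot)\|$. By the triangle inequality, the sums defining the norm are nondecreasing in $n$. They can therefore all be evaluated at one large total length, which gives (5).

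Take $f=\nu-\nu'$. Then

$$\nu(w)\,(\nu^w-\nu'^{\,w})=f(w\,\cdot)-f(w)\,\nu'^{\,w}.$$

The right side has norm at most $2\|f(w\,\cdot)\|$, so (5) gives the stated inequality.

Taking $S=\{w\}$ in (5), with a policy that plays the actions of $w$, gives $|f(w)|\le\|f(w\,\cdot)\|\le\|f\|$. This proves continuity. A continuation of a convex combination is a convex combination of continuations. Together with continuity, this shows that $K$ is closed under taking continuations. ∎

### Proof of Lemma 7

The first step is a form of the classical splitting of almost periodic operators [de Leeuw and Glicksberg, 1961]. We include the argument.

*The limit map.* The map $U$ is affine. It sends $K$ into $K$, since $U\nu$ is a countable convex combination of continuations of $\nu$. By (5), it does not increase distances. Let $K_\infty=\bigcap_nU^nK$, a nonempty compact convex set.

By the Arzelà–Ascoli theorem, some subsequence $U^{m_j}$ converges uniformly to a map $Q$. We may assume $k_j:=m_{j+1}-m_j\to\infty$. Along a subsequence of the indices $j$, the maps $U^{k_j}$ converge uniformly to a map $\Lambda$. This map is continuous and affine, commutes with $U$, and satisfies $\Lambda K\subseteq K_\infty$ and $\Lambda Q=Q$.

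Every $\nu\in K_\infty$ equals $U^{m_j}\nu_j$ for some $\nu_j\in K$. Taking a limit point of the $\nu_j$ shows that $\nu\in QK$. Hence $\Lambda$ is the identity on $K_\infty$. It follows that $U$ is injective on $K_\infty$. It is also onto $K_\infty$, because $\nu=\lim_jU(U^{k_j-1}\nu)$ and $UK_\infty$ is closed.

The quantity $\sup_{\nu\in K}\|U^n\nu-U^n\Lambda\nu\|$ is nonincreasing in $n$, and it tends to 0 along $k_j$. Therefore

$$\sup_{\nu\in K}\|U^n\nu-U^n\Lambda\nu\|\to0. \tag{6}$$

*The phases.* Let $\Phi$ be the set of extreme points of $K_\infty$. The affine bijection $U$ permutes $\Phi$. If $\Lambda\nu=\phi\in\Phi$, then

$$U\phi=\Lambda U\nu=\mathbb E^{\mathrm u}_\nu\big[\Lambda(\nu^{h_1})\big].$$

Since $U\phi$ is extreme, $\Lambda(\nu^x)=U\phi$ for every $x\in\mathcal H$ with $\nu(x)>0$. Induction gives part 3.

*Finiteness.* Let $\phi\in\Phi$ and $\phi(w)>0$, and let $A$ be a tail event of $\mathcal H^\infty$. For every $n$,

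$$|\mathrm P^{\mathrm u}_\phi(A\mid w)-\mathrm P^{\mathrm u}_\phi(A)|\le\|U^n(\phi^w)-U^{n+|w|}\phi\| .$$

The right side tends to 0 by part 3 and (6). So $A$ is independent of every finite history, and it has probability 0 or 1.

Suppose two phases $\phi,\phi'$ agree on all tail events. By the reverse martingale theorem, the total variation distance between $\mathrm P^{\mathrm u}_{U^n\phi}$ and $\mathrm P^{\mathrm u}_{U^n\phi'}$ tends to 0. Taking $n=k_j$ gives $\mathrm P^{\mathrm u}_\phi=\mathrm P^{\mathrm u}_{\phi'}$, and so $\phi=\phi'$.

Distinct phases thus give mutually singular measures, and they are at distance 2. Since $K$ is compact, $\Phi$ is finite. Let $p$ be the order of the permutation that $U$ induces on $\Phi$. This gives part 1. By the Krein–Milman theorem $K_\infty=\operatorname{conv}\Phi$, so $U^p$ is the identity on $K_\infty$. Now (6) gives part 2. ∎

### Proof of Lemma 8

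We use the theorem of Blackwell and Dubins [1962]. If $P\ll P'$ are probability measures on $\mathcal H^\infty$, then $P$-almost surely, the total variation distance between their conditional laws of the future given $h_{1:n}$ tends to 0.

On the compact set $K\times K$, the total variation distance between $\mathrm P^{\mathrm u}_\nu$ and $\mathrm P^{\mathrm u}_{\nu'}$ is continuous, and it vanishes only when $\nu=\nu'$. So whenever it tends to 0, the norm distance does too. Consequently, if $\rho,\psi\in K$ and $\rho\le N\psi$ pointwise for some constant $N$, then

$$\|\rho^{h_{1:n}}-\psi^{h_{1:n}}\|\to0\quad\text{with }\mathrm P^{\mathrm u}_\rho\text{-probability 1}. \tag{7}$$

*Step 1: for every $\nu\in K$ and $\delta>0$, there is a $w$ with $\nu(w)>0$ and $\operatorname{dist}(\nu^w)<\delta$.*

Cover $K$ by $N$ closed balls of radius $\delta/10$. Some ball $G$ contains $\nu^{h_{1:pn}}$ with $\mathrm P^{\mathrm u}_\nu$-probability at least $1/N$ for infinitely many $n$. For these $n$, the conditional mean of $\nu^{h_{1:pn}}$ given that event lies in $G\cap K$, and it is at most $NU^{pn}\nu$ pointwise. A limit point $z\in G\cap K$ of these means satisfies $z\le N\psi$, where $\psi:=\Lambda\nu$.

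The environment $\psi$ is a finite mixture of phases. Apply (7) with $\rho$ equal to each phase that has positive weight in $\psi$. This shows that $\operatorname{dist}(\psi^{h_{1:n}})\to0$ almost surely under $\mathrm P^{\mathrm u}_\psi$, and hence under $\mathrm P^{\mathrm u}_z$. Applying (7) with $\rho=z$ then gives $\operatorname{dist}(z^{h_{1:n}})\to0$ almost surely under $\mathrm P^{\mathrm u}_z$.

The ball $G$ contains some continuation $\nu'$ of $\nu$, and $\|\nu'-z\|\le\delta/5$. Use Lemma 6, taking $z^w\in\mathcal S$ when $z(w)=0$. Since $0\le\operatorname{dist}\le2$,

$$\mathbb E^{\mathrm u}_{\nu'}\operatorname{dist}(\nu'^{\,h_{1:n}})\le2\|\nu'-z\|+\mathbb E^{\mathrm u}_{\nu'}\operatorname{dist}(z^{h_{1:n}})\le4\|\nu'-z\|+\mathbb E^{\mathrm u}_z\operatorname{dist}(z^{h_{1:n}}).$$

For large $n$ this is less than $\delta$, which proves Step 1.

*Step 2: the environment comes close to $\mathcal S$.* Fix $\delta>0$. By continuity, a history $w$ that works for $\nu$ in Step 1 also works throughout a neighborhood of $\nu$, with probability bounded away from 0. By compactness, there are $L$ and $q>0$ such that, from every $\nu\in K$, uniform play reaches $\operatorname{dist}<\delta$ within $L$ steps with probability at least $q$. The policy $\pi$ makes infinitely many such attempts. So almost surely there is a first time at which $\operatorname{dist}(\mu^{h_{<t}})<\delta$.

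*Step 3: it stays close.* Let $\nu$ be the continuation at that time, and let $b\in\mathcal S$ satisfy $\|\nu-b\|<\delta$. Fix $\eta>0$, and let $S$ be the set of histories $w$ at which $\operatorname{dist}(\nu^w)$ first exceeds $\eta$. All continuations of $b$ lie in $\mathcal S$, and we take $b^w\in\mathcal S$ when $b(w)=0$. Lemma 6 then bounds the probability of reaching $S$ by $2\delta/\eta$, under any policy. Hence

$$\mathrm P^\pi_\mu\Big(\limsup_t\operatorname{dist}(\mu^{h_{<t}})>\eta\Big)\le2\delta/\eta .$$

Let $\delta\to0$, and then $\eta\to0$. ∎

### Proof of Lemma 9

By Lemma 7, the first inequality holds for all large multiples $T$ of $p$. The second only weakens as $T$ grows. Since $\Phi$ is finite, it suffices to prove the second for one fixed $\phi$.

Continuations of phases are dense in $\mathcal S$, and $\Lambda$ is continuous with finite range on $\mathcal S$. So $\mathcal S_\phi$ has a finite $\eta/3$-net of the form $b_l=\psi_l^{w_l}$, where $\psi_l\in\Phi$ and $U^{|w_l|}\psi_l=\phi$.

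As $L\to\infty$ through multiples of $p$, Lemma 7 gives $U^{L-|w_l|}b'\to\psi_l$, uniformly over $b'\in\mathcal S_\phi$. We can therefore fix such an $L$, and a $q>0$, so that for all $l$ and all $b'\in\mathcal S_\phi$, the environment $z=U^{L-|w_l|}b'$ satisfies

$$\mathrm P^{\mathrm u}_z(w_l)\ge q,\qquad\|z^{w_l}-b_l\|\le\eta/3. \tag{8}$$

Choose $N$ with $(1-q)^N\le\eta/3$, and let $T=NL$.

Pad $c$ with zeros, and write $c^s=(c_{s+1},c_{s+2},\dots)$. For $s\in\{L,2L,\dots,T\}$, let $l(s)$ maximize $W_{b_l}(c^s)$. Every continuation of $b\in\mathcal S_\phi$ after $s$ steps lies in $\mathcal S_\phi$. Hence

$$W_b(c)\le\sum_{k\le T}c_k+W_{b_{l(s)}}(c^s)+\eta|c|/3. \tag{9}$$

Now use the following policy in $\phi$. Act uniformly at random, in attempts of $L$ steps each. The attempt ending at step $s$ *succeeds* if its last $|w_{l(s)}|$ steps spell $w_{l(s)}$. After the first success among the first $N$ attempts, ignore the past and run a policy that attains $W_{b_{l(s)}}(c^s)$.

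Given the history before an attempt, the continuation is some $b'\in\mathcal S_\phi$. By (8), the attempt succeeds with probability at least $q$. Given also that it succeeds, the subsequent policy faces $z^{w_{l(s)}}$. By (8) and (9), its expected weighted reward is then at least

$$X:=W_b(c)-\sum_{k\le T}c_k-2\eta|c|/3 .$$

Some attempt succeeds with probability at least $1-\eta/3$. Rewards are nonnegative and $X\le|c|$, so $W_\phi(c)\ge X-\eta|c|/3$, as required. ∎

### Proof of Lemma 13

Let $v$ have length $n$. If the address of $\theta$ begins with $v$ followed by $(2,2)$, both coordinates of $\theta-z_v$ are nonnegative. Then $f^y_v(\theta)>0$ unless $\theta=z_v$. Otherwise the addresses of $\theta$ and $z_v$ differ within their first $n+1$ digits, so

$$|\theta-z_v|\ge3^{-n-1}>3^{-n}|u_y|/20 .$$

The Cauchy–Schwarz inequality again gives $f^y_v(\theta)>0$. On the unit square, $f^y_v\le2+4/20$. So the cycle probabilities are nonnegative. They sum to $\sum_n4^n8^{-n}/2=1$.

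A cycle begins with $v$ with probability $8^{-n}$. Given this, it is completed as $vv'\,?\,y$ with probability $8^{-|v'|}f^y_{vv'}(\theta)/10$, and similarly for $vv'\,\#$. Since $x_{vv'}=x_v+3^{-n}x_{v'}$, these probabilities are polynomials of degree at most 2 in $(x_v,3^{-n})\in\mathbb R^3$. Their coefficients do not depend on $v$, and neither do later cycles. There are ten monomials of degree at most 2 in three variables, so the continuations after digit strings span at most ten dimensions.

Every remaining continuation follows a question. It is a mixture of two fixed environments, one for each answer. The rank is therefore at most 12. ∎

### Proof of Lemma 14

Let $v$ have length $n$, and put $s=3^{-n}/20$. Let $\delta=2\cdot3^{-N}$ with $N>n+1$, and consider

$$\theta_1^\circ=z_v+(\delta,0),\qquad\theta_2^\circ=z_v+(0,\delta).$$

Both points lie in $\mathcal D$, and both addresses extend $v$. We have

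$$f^y_v(\theta^\circ_y)=\delta^2+3s\delta,\qquad f^{3-y}_v(\theta^\circ_y)=\delta^2+s\delta .$$

So the question $v\,?$ has the same probability $q=8^{-n}(2\delta^2+4s\delta)/10$ under both parameters. Under $\theta_y^\circ$, its answer is $y$ with a probability that tends to $3/4$ as $\delta\to0$.

Merge the outcomes $v\,?\,1$ and $v\,?\,2$ into one. Let $P_1,P_2$ be the resulting laws of a cycle under the two parameters, and let

$$\Delta=\tfrac12\sum_\omega\Big(\sqrt{P_1(\omega)}-\sqrt{P_2(\omega)}\Big)^2 .$$

The merged outcome contributes 0. The points $z_{v'}$ are distinct for distinct $v'$. So by Lemma 13, the probability of any other outcome is a polynomial in $\theta$ that is positive at $z_v$. Each such outcome contributes $O(\delta^2)$.

Moreover, an outcome with digit string $v'$ contributes at most $|P_1(\omega)-P_2(\omega)|\le C8^{-|v'|}\delta$, where $C$ is an absolute constant. These bounds are summable over outcomes. Dominated convergence gives $\Delta/\delta\to0$, and hence $\Delta/q\to0$.

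The Hellinger affinity $\sum_\omega\sqrt{P_1(\omega)P_2(\omega)}$ of one cycle is $1-\Delta$, and the merged outcome accounts for $q$ of it. The affinity of the two observation sequences, stopped at the first question $v\,?$, is therefore

$$\sum_{i\ge0}(1-\Delta-q)^i\,q=\frac q{q+\Delta}\longrightarrow1 .$$

Their total variation distance tends to 0. So both claims hold, with strict inequalities, at $(\theta^\circ_1,\theta^\circ_2)$ once $N$ is large.

Finally, for $\theta\ne z_v$, the stopped sequence has a probability law on a countable set, with masses continuous in $\theta$. By Scheffé's lemma, this law is continuous in total variation. Both claims thus hold on neighborhoods of $\theta^\circ_1$ and $\theta^\circ_2$ in $\mathcal D$. Take $v_1$ and $v_2$ to be sufficiently long prefixes of their addresses. ∎
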